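# STRICTLY COMPLEMENTARY LIFTS OF A SEMIDEFINITE PROGRAM CAN REQUIRE EXPONENTIAL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo, Sturm and Zhang proved two results for semidefinite programs with primal and dual interior points and a strictly complementary solution: the central path approaches its limit as fast as the duality gap vanishes, and a predictor-corrector algorithm converges superlinearly. This paper shows that it can be exponentially expensive to obtain these properties by passing to a lift, i.e. to a semidefinite program with the same objective whose feasible set projects onto the given one. We construct second-order cone programs that have a lift with matrices of order $O(\ell)$, but whose smallest strictly complementary lift has order $2^{\Theta(\ell)}$. Among lifts with primal and dual interior points, $2^{\Theta(\ell)}$ is also the least order at which either of the two conclusions holds. An $m$-fold version of the problem has a lift of order $O(m\ell)$, and every lift of order less than $2^{\ell/8}$ misses strict complementarity by at least $m$ in rank. The proof shows that the off-diagonal blocks of a strictly complementary lift must linearly separate all disjoint faces of a certain polytope.

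**Key words.** Semidefinite programming, strict complementarity, extended formulation, central path, superlinear convergence, lower bound.

**AMS subject classifications.** 90C22, 90C51, 90C60.

**1. Introduction.** Strict complementarity is the basic hypothesis in the local analysis of interior point algorithms for semidefinite programming (SDP). Kojima, Shida and Shindoh [11] used it, along with nondegeneracy, to obtain superlinear convergence. Luo, Sturm and Zhang [14] removed the nondegeneracy condition. They showed that the $\mu$-center lies within $O(\mu)$ of the analytic center of the optimal set, and deduced that their algorithm, with $r$ correctors per iteration, converges with order $2/(1+2^{-r})$. Strict complementarity holds for every solvable linear program and for generic SDPs [2], but structured problems often lack it. Pataki [18] recently gave a normal form for all SDPs in which it fails. For these, Mohammad-Nezhad, Sampourmahani and Terlaky [16] obtain superlinear convergence by following higher-order arcs, under a regularity condition on the predictor.

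There is another way in which one might extend the results of [14]. Strict complementarity depends on how a problem is written down, and a problem can be written as an SDP in many ways once auxiliary variables are allowed. Such representations are called lifts, or extended formulations [23, 9]. Suppose that a problem has a small lift, and that it also has some strictly complementary lift, so that its geometry presents no obstacle. Does it have a lift that is both small and strictly complementary?

We show that the answer is negative. Our examples are second-order cone programs with a lift of order $O(\ell)$ and a strictly complementary lift of order $2^{O(\ell)}$, but no strictly complementary lift of order below $2^{\ell/8}$. The lower bound does not require interior points, and it persists if the one free variable of the problem is allowed to exceed its bound by any constant factor. The failure can also be extensive. There are problems with a lift of order $n$, and with a strictly complementary lift, for which all lifts of polynomial order miss strict complementarity by $\Omega(n/\log^2 n)$ in rank. The constants in these constructions are very large. We therefore also give a simpler example, based on directed network flows, with a superpolynomial lower bound. All of these statements concern lifts. Reductions that retain only the optimal value or the optimal solutions are not covered.

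Lower bounds on the order of arbitrary semidefinite lifts were proved by Lee, Raghavendra and Steurer [13], and exponential bounds have recently been obtained, see Kothari and Lin [12]. Such bounds cannot hold for our examples, which have lifts of linear order. Closer in spirit are the results on the price of symmetry in linear lifts [23, 10] and semidefinite lifts [7]. We know of no earlier superpolynomial bound on the price of strict complementarity.

The proof combines two lines of work. From convex optimization we take the factorization theorem of Gouveia, Parrilo and Thomas [9] and the block estimates behind [14, Lemma 3.2]. These reduce the question to a bound on the rank of a partially specified matrix. To obtain that bound we adapt the rank method of Razborov [21], as developed for monotone span programs by Robere, Pitassi, Rossman and Cook [22], Pitassi and Robere [19, 20], and de Rezende et al. [6].

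Section 2 defines lifts and associates a second-order cone program with a polytope. Section 3 bounds the order of its nearly strictly complementary lifts by an invariant of that polytope. In Section 4 we construct polytopes for which this invariant is large. Section 5 draws the consequences for the central path and for the algorithm of [14], and Section 6 lists some open questions.

**Notation.** We write $\mathcal S^n$ for the symmetric matrices of order $n$, $X\succeq0$ for positive semidefiniteness, and $X\bullet Y=\operatorname{tr}X^TY$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm. The all-ones vector is $\mathbf 1$, the all-ones matrix is $J$, and $[k]=\{1,\dots,k\}$. Relative to an orthogonal decomposition $B\oplus N$ of the underlying space we write, as in [14],

$$X=\begin{bmatrix}X_B&X_U\\X_U^T&X_N\end{bmatrix}.$$

The *compression* of a symmetric matrix to a subspace $R$ is the restriction of its quadratic form to $R$. If $X\succeq0$, the kernel of its compression is $R\cap\ker X$.

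**2. Problem formulation.** An SDP of *order* $n$ is specified by an affine subspace $\mathcal A\subseteq\mathcal S^n$ and a matrix $C\in\mathcal S^n$. It asks for the minimum of $C\bullet X$ on

$$\mathcal F_P:=\{X\in\mathcal A: X\succeq0\}.$$

Its dual feasible set is

$$\mathcal F_D:=\{Z\succeq0:\ (C-Z)\bullet X\text{ is constant on }\mathcal A\}.$$

We call the SDP *regular* if both sets contain positive definite matrices. Its *defect* is the least value of

$$n-\operatorname{rank}X-\operatorname{rank}Z=\dim(\ker X\cap\ker Z)$$

over pairs $(X,Z)\in\mathcal F_P\times\mathcal F_D$ with $XZ=0$, and is $+\infty$ if there is no such pair. The SDP is *strictly complementary* if its defect is zero. Regularity and strict complementarity are the two standing assumptions of [14].

DEFINITION 2.1. *Let $\mathcal C$ be a convex set and $c$ a linear function. A* lift *of $(\mathcal C,c)$ is an SDP together with an affine map $\pi$ such that $\pi(\mathcal F_P)=\mathcal C$ and $C\bullet X-c(\pi(X))$ is constant on $\mathcal F_P$.*

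The data of a lift are arbitrary real numbers. If $\mathcal C$ contains no line, as will be the case below, any description of $\mathcal C$ by linear matrix inequalities and linear equations with auxiliary variables gives a lift. One takes for $X$ the block diagonal matrix formed by the inequalities.

We now introduce the problems to be studied. Let

$$Q=\{z\in\Re^\nu:\ z\ge0,\ Hz=0,\ \mathbf 1^Tz=1\}\tag{2.1}$$

be a polytope containing a positive vector, and put

$$K(Q):=\{(p,q,x)\in\Re^\nu_+\times\Re^\nu_+\times\Re:\ \text{for some }z\in Q,\ \ |x|z_i\le\sqrt{p_iq_i}\ \text{ for all }i\}.$$

One may think of $|x|z$ as a flow, subject to capacities $\sqrt{p_iq_i}$ that are produced from two resources. For $m\ge1$ define

$$\mathcal C_m(Q):=\Big\{(p^j,q^j,x^j)_{j\in[m]}\in K(Q)^m:\ \sum_j\mathbf 1^Tp^j=1\Big\},\qquad c:=\sum_j\mathbf 1^Tq^j .\tag{2.2}$$

The minimum of $c$ is zero, and at an optimal point all $q^j$ and $x^j$ vanish. The next lemma gives two lifts, and shows in passing that $\mathcal C_m(Q)$ is convex.

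LEMMA 2.2. *The problem $(\mathcal C_m(Q),c)$ has a regular lift of order $m(3\nu+2)$, and a regular, strictly complementary lift of order at most $2m\nu4^\nu$. Both are block diagonal with blocks of order at most two.*

*Proof.* We describe the constraints for one copy of $K(Q)$. The copies are joined by the equation in (2.2).

For the first lift, introduce $u\in\Re^\nu$ and require

$$\begin{bmatrix}p_i&u_i\\u_i&q_i\end{bmatrix}\succeq0,\quad u_i\ge0\quad(i\in[\nu]),\qquad \mathbf 1^Tu\pm x\ge0,\qquad Hu=0.\tag{2.3}$$

A feasible $u$ equals $(\mathbf 1^Tu)z$ for some $z\in Q$, so $(p,q,x)\in K(Q)$. Conversely, one can take $u=|x|z$. A primal interior point is obtained from positive $p$ and $u$, $x=0$ and large $q$. Let $Z$ have entry $1$ on each scalar block and

$$\begin{bmatrix}3&-3/2\\-3/2&1\end{bmatrix}$$

on each block of order two. Then $Z\succ0$ and $Z\bullet X=c+3$ on $\mathcal A$. Hence the lift is regular.

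For the second lift, consider the polyhedron $Q+\Re^\nu_+$. It is a linear image of $Q\times\Re^\nu_+$, so it has at most $4^\nu$ faces. Its facet inequalities have nonnegative coefficients and right-hand sides, and it does not contain the origin. Therefore

$$Q+\Re^\nu_+=\{u\ge0:\ w^Tu\ge1\text{ for all }w\in\mathcal W\}$$

for some $\mathcal W\subset\Re^\nu_+$ with $1\le|\mathcal W|\le4^\nu$. For $p,q\ge0$, it follows that $(p,q,x)\in K(Q)$ if and only if $|x|\le\sum_iw_i\sqrt{p_iq_i}$ for all $w\in\mathcal W$. This holds if and only if there are vectors $u^w$, unrestricted in sign, with

$$\begin{bmatrix}p_i&u^w_i\\u^w_i&q_i\end{bmatrix}\succeq0,\qquad w^Tu^w=x\qquad(i\in[\nu],\ w\in\mathcal W).$$

Taking every block equal to $I/(m\nu)$ gives a primal interior point, and taking every block equal to $I/|\mathcal W|$ gives a dual one. The blocks $\operatorname{diag}(1/(m\nu),0)$ and $\operatorname{diag}(0,1/|\mathcal W|)$ give a strictly complementary pair. □

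Our lower bounds also apply to perturbations of (2.2). We call a convex set $\mathcal C$ an *approximation* of $\mathcal C_m(Q)$ if there are $\eta\in(0,1]$ and $\Gamma\ge1$ such that

- $\mathcal C$ contains all points of $\mathcal C_m(Q)$ with $c\le\eta^2$;
- every point of $\mathcal C$ belongs to $\mathcal C_m(Q)$ after its coordinates $x^j$ are divided by $\Gamma$.

The set $\mathcal C_m(Q)$ is an approximation of itself. None of the lower bounds will depend on $\eta$ or $\Gamma$.

**3. Properties of lifts with small defect.** The sign constraints $u_i\ge0$ in (2.3) act on quantities whose magnitude is the square root of the objective value. In a strictly complementary lift, such quantities are carried by the off-diagonal block $X_U$, whose sign is immaterial to semidefiniteness. This suggests that the work of these inequalities must be done by linear equations. The following invariant measures how many dimensions that takes.

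DEFINITION 3.1. *The* separation dimension $\operatorname{sep}(Q)$ *is the least dimension of a real vector space admitting a map $\Phi$ from the vertices of $Q$ into that space with the following property. For any disjoint nonempty faces $F$ and $G$ of $Q$, some linear functional takes the value $0$ at $\Phi(z)$ for all vertices $z$ of $F$, and the value $1$ at $\Phi(z)$ for all vertices $z$ of $G$.*

We shall prove that a lift of order $n$ and defect less than $m$ forces $\operatorname{sep}(Q)\le(n+1)^2/4$. The first step is the factorization of [9], in a form that keeps track of the defect.

LEMMA 3.2. *Suppose that $(\mathcal C,c)$ has a lift of order $n$ and finite defect $d$. Then there are positive semidefinite matrices of a common order at most $n+1$, namely $X[\omega]$ for each $\omega\in\mathcal C$, $Z[g]$ for each affine function $g$ that is nonnegative on $\mathcal C$, and two matrices $X^*$, $Z^*$, such that:*

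(a) *$X[\omega]\bullet Z[g]=g(\omega)$.*

(b) *$X[\omega]$ is bounded when $\omega$ is bounded, and $Z[g]$ is bounded when the coefficients of $g$ are bounded.*

(c) *For some minimizer $\omega^*$ of $c$ on $\mathcal C$, we have $X^*\bullet Z[g]=g(\omega^*)$ and $X[\omega]\bullet Z^*=c(\omega)-c(\omega^*)$.*

(d) *$X^*Z^*=0$ and $\dim(\ker X^*\cap\ker Z^*)\le d$.*

*Proof.* Let $(X^*,Z^*)$ attain the defect and put $\omega^*=\pi(X^*)$. Then $X\bullet Z^*=c(\pi(X))-c(\omega^*)$ on $\mathcal F_P$. Append a diagonal entry $1$ to all primal matrices and a diagonal entry $0$ to $Z^*$. The dimension of the common kernel does not change.

By convexity, some feasible $X^\circ$ has a range $R_1$ that contains the ranges of all feasible matrices. Compress these matrices and $Z^*$ to $R_1$. The feasible set is now an affine section of a semidefinite cone that contains a positive definite matrix. By conic duality, each affine $g$ that is nonnegative on $\mathcal C$ satisfies $g(\pi(X))=X\bullet Z+\kappa$ on the feasible set, for some $Z\succeq0$ and $\kappa\ge0$. The appended entry allows us to absorb $\kappa$ into $Z$. Call the resulting matrix $Z[g]$, and let $X[\omega]$ be any feasible preimage of $\omega$.

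Next consider the convex cone of all $Z\succeq0$ for which $X\bullet Z$ is an affine function of $\pi(X)$ on the feasible set. It contains $Z^*$ and all $Z[g]$. Some member $Z^\circ$, representing a function $g^\circ$, has a range $R_2$ that contains the ranges of all members. Compress all matrices to $R_2$.

In each of the two compressions, one factor of every product $X\bullet Z$ has its range in the subspace. Hence these products are preserved, which gives (a), (c) and $X^*Z^*=0$. Common kernels can only shrink, which gives the rest of (d). Finally, $X^\circ$ and $Z^\circ$ are now positive definite. With $\omega^\circ$ denoting the point represented by $X^\circ$, the identities $X[\omega]\bullet Z^\circ=g^\circ(\omega)$ and $X^\circ\bullet Z[g]=g(\omega^\circ)$ imply (b). □

For the rest of this section, fix an approximation $\mathcal C$ of $\mathcal C_m(Q)$ and a lift of $(\mathcal C,c)$ of order $n$ and defect $d<m$. We apply Lemma 3.2 to the following points and inequalities.

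For $j\in[m]$, a vertex $z$ of $Q$ and $0<s\le\eta$, let $\omega_{j,z}(s)$ be the point with

$$(p^j,q^j,x^j)=(z,\ s^2z,\ s)$$

and with zeros in the other copies. It belongs to $\mathcal C$ and has objective value $s^2$.

Let $F$ and $G$ be disjoint nonempty faces of $Q$. By (2.1), there are vectors $a,b\ge0$ with

$$F=\{z\in Q:a^Tz=0\},\qquad G=\{z\in Q:b^Tz=0\}.$$

The function $(a+b)^Tz$ is positive on $Q$, and we scale $a$ and $b$ so that it is at least one. Fix such a choice for each pair $F,G$. On $K(Q)$ we then have $|x|\le\sum_i(a_i+b_i)\sqrt{p_iq_i}$. For a triple $\tau=(F,G,\varepsilon)$ with $\varepsilon>0$, and for $0<\sigma\le\eta$, the arithmetic-geometric mean inequality shows that

$$g_{j,\tau,\sigma}:=\sigma^2(\varepsilon^{-1}a+\varepsilon b)^Tp^j+(\varepsilon a+\varepsilon^{-1}b)^Tq^j-\frac{2\sigma}{\Gamma}x^j$$

is nonnegative on $\mathcal C$. Put $X^{j,z}(s):=X[\omega_{j,z}(s)]$ and $Z^{j,\tau}(\sigma):=Z[g_{j,\tau,\sigma}]$. Lemma 3.2(a) yields

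$$X^{j,z}(s)\bullet Z^{j,\tau}(\sigma)=\sigma^2(\varepsilon^{-1}a+\varepsilon b)^Tz+s^2(\varepsilon a+\varepsilon^{-1}b)^Tz-\frac{2s\sigma}{\Gamma}\tag{3.1}$$

and

$$X^{i,z}(s)\bullet Z^{j,\tau}(\sigma)=0\qquad\text{for }i\ne j.\tag{3.2}$$

The next lemma says that at least one copy obeys the block estimates of a strictly complementary problem.

LEMMA 3.3. *There exist $j\in[m]$ and an orthogonal decomposition $B\oplus N$ such that, for each fixed $z$ and $\tau$,*

$$\|X^{j,z}_N(s)\|=O(s^2),\qquad\|Z^{j,\tau}_B(\sigma)\|=O(\sigma^2).$$

*Proof.* Let $R_j$ be the sum of the ranges of all the matrices $X^{j,z}(s)$, and let $R'_j$ be the sum of the ranges of all the matrices $Z^{j,\tau}(\sigma)$. By (3.2) and semidefiniteness, $R_i\perp R'_j$ for $i\neq j$. Define

$$V_j:=R_j\cap\ker Z^*,\qquad V'_j:=R'_j\cap\ker X^*,\qquad T:=\ker X^*\cap\ker Z^*.$$

The whole space is the orthogonal sum of the range of $X^*$, the range of $Z^*$, and $T$. Consequently the inner product of $v\in\ker Z^*$ and $v'\in\ker X^*$ equals that of their projections onto $T$.

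Suppose that for every $j$ there were $v_j\in V_j$ and $v'_j\in V'_j$ with $v_j^Tv'_j=1$. Their projections would form a biorthogonal system of $m$ pairs in $T$. This is impossible because $\dim T\le d<m$. Hence $V_j\perp V'_j$ for some $j$.

Take $B:=V_j$ and $N:=B^\perp$, with orthogonal projectors $\Pi_B$ and $\Pi_N$. On $R_j$, the map $\Pi_N$ vanishes on the kernel of $Z^*$. On $R'_j$, the map $\Pi_B$ vanishes on the kernel of $X^*$. Thus there is a constant $\kappa$ with

$$\|\Pi_Nv\|^2\le\kappa\,v^TZ^*v\quad(v\in R_j),\qquad\|\Pi_Bv\|^2\le\kappa\,v^TX^*v\quad(v\in R'_j).$$

At $\omega^*$ all the coordinates $q^j$ and $x^j$ vanish. Summing the last inequalities over spectral decompositions and using Lemma 3.2(c), we obtain

$$\operatorname{tr}X^{j,z}_N(s)\le\kappa s^2,\qquad\operatorname{tr}Z^{j,\tau}_B(\sigma)\le\kappa\,g_{j,\tau,\sigma}(\omega^*)=O(\sigma^2).\qquad\square$$

We fix this $j$ and omit it from the notation. After rescaling, the three terms of (3.1) can be attributed to the three blocks.

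LEMMA 3.4. *There are matrices $\hat X^z\succeq0$, depending only on $z$, and $\hat Z^\tau\succeq0$, depending only on $\tau$, such that*

$$\hat X^z_B\bullet\hat Z^\tau_B=(\varepsilon^{-1}a+\varepsilon b)^Tz,\qquad\hat X^z_N\bullet\hat Z^\tau_N=(\varepsilon a+\varepsilon^{-1}b)^Tz,\qquad\hat X^z_U\bullet\hat Z^\tau_U=-\frac1\Gamma.\tag{3.3}$$

*Proof.* The matrices

$$\begin{bmatrix}X^z_B(s)&X^z_U(s)/s\\X^z_U(s)^T/s&X^z_N(s)/s^2\end{bmatrix},\qquad\begin{bmatrix}Z^\tau_B(s)/s^2&Z^\tau_U(s)/s\\Z^\tau_U(s)^T/s&Z^\tau_N(s)\end{bmatrix}$$

are positive semidefinite. Their diagonal blocks are bounded as $s\to0$, by Lemmas 3.2(b) and 3.3, so the matrices themselves are bounded. Choose a sequence $s\to0$ along which the first matrix converges for each of the finitely many vertices $z$, and call the limits $\hat X^z$. For a given $\tau$, choose a subsequence along which the second matrix converges, and call the limit $\hat Z^\tau$. All limits below are taken along this subsequence.

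Letting $s\to0$ in (3.1) with $\sigma$ fixed gives

$$\hat X^z_B\bullet Z^\tau_B(\sigma)=\sigma^2(\varepsilon^{-1}a+\varepsilon b)^Tz.$$

Dividing by $\sigma^2$ and letting $\sigma\to0$ proves the first identity. The second follows by taking the limits in the opposite order. Finally, set $\sigma=s$ in (3.1), divide by $s^2$, and pass to the limit. This evaluates $\hat X^z\bullet\hat Z^\tau$, and subtracting the first two identities leaves the third. □

THEOREM 3.5. *Let $\mathcal C$ be an approximation of $\mathcal C_m(Q)$. If $(\mathcal C,c)$ has a lift of order $n$ and defect less than $m$, then*

$$\operatorname{sep}(Q)\le(n+1)^2/4.$$

*Proof.* Put $\Phi(z):=\hat X^z_U$. These matrices lie in a space of dimension $\dim B\cdot\dim N\le(n+1)^2/4$. Let $F$ and $G$ be disjoint nonempty faces. All sums below run over vertices. The functional required in Definition 3.1 exists provided that every linear relation

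$$\sum_{z\in F}\lambda_z\hat X^z_U=\sum_{z\in G}\lambda_z\hat X^z_U\tag{3.4}$$

satisfies $\sum_{z\in G}\lambda_z=0$.

Let $Y$ be the common value in (3.4), and put

$$P_F:=\sum_{z\in F}\hat X^z_B,\qquad P_G:=\sum_{z\in G}\hat X^z_N.$$

Since $\hat X^z\succeq0$, the columns of $\hat X^z_U$ lie in the range of $\hat X^z_B$ and its rows lie in the range of $\hat X^z_N$. The left side of (3.4) therefore shows that the columns of $Y$ lie in the range of $P_F$. The right side shows that its rows lie in the range of $P_G$. Hence $Y=P_F^{1/2}WP_G^{1/2}$ for some matrix $W$, and with $\kappa=\|W\|$ we have

$$\begin{bmatrix}\kappa P_F&\pm Y\\\pm Y^T&\kappa P_G\end{bmatrix}\succeq0.$$

Take the inner product with $\hat Z^\tau$ for $\tau=(F,G,\varepsilon)$. Using (3.3), and the fact that $a^Tz=0$ on $F$ and $b^Tz=0$ on $G$, we get

$$\frac2\Gamma\Big|\sum_{z\in G}\lambda_z\Big|=2\,|Y\bullet\hat Z^\tau_U|\le\kappa\big(P_F\bullet\hat Z^\tau_B+P_G\bullet\hat Z^\tau_N\big)=\kappa\varepsilon\Big(\sum_{z\in F}b^Tz+\sum_{z\in G}a^Tz\Big).$$

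The quantities $\kappa$, $a$ and $b$ do not depend on $\varepsilon$. Letting $\varepsilon\to0$ proves the theorem. □

**4. Polytopes with large separation dimension.** We now construct polytopes (2.1) with $\operatorname{sep}(Q)=2^{\Omega(\nu)}$. We first convert a lower bound on polynomial degree into a lower bound on rank. The argument adapts [21, 22, 19, 20] to our setting, and the use of equality tests comes from [6].

Let $E$ be a finite set. Every function $f$ on $\{\pm1\}^E$ has a unique expansion

$$f=\sum_{S\subseteq E}\hat f(S)\chi_S,\qquad\chi_S(t):=\prod_{e\in S}t_e.$$

Let $\mathcal T_0,\mathcal T_1\subseteq\{\pm1\}^E$ be disjoint. A *design of degree $D$* for these sets is a pair of real functions $f_0,f_1$, vanishing outside $\mathcal T_0$ and $\mathcal T_1$ respectively, such that

$$\hat f_1(\emptyset)=1,\qquad\hat f_0(S)=\hat f_1(S)\quad\text{whenever }|S|\le D.$$

By the alternative theorem for linear equations, a design exists if and only if no polynomial of degree at most $D$ equals $0$ on $\mathcal T_0$ and $1$ on $\mathcal T_1$.

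For $\xi,y\in[k]^E$, define $t(\xi,y)\in\{\pm1\}^E$ by setting $t_e=1$ exactly when $\xi_e=y_e$.

LEMMA 4.1. *Suppose that $\mathcal T_0,\mathcal T_1$ have a design of degree $D$, and let $k\ge2$. Let $M$ be a real matrix indexed by $[k]^E\times[k]^E$ with $M_{\xi y}=i$ whenever $t(\xi,y)\in\mathcal T_i$, for $i=0,1$. Then, for every $\theta\ge1$,*

$$\operatorname{rank}M\ge\theta^D\Big(\frac{k-1}{k+\theta}\Big)^{|E|}.$$

*Proof.* Write $[f]$ for the matrix with entries $f(t(\xi,y))$. The matrix $[\chi_S]$ is a Kronecker product, with factor $2I-J$ for $e\in S$ and factor $J$ for $e\notin S$. Its rank is at most $k^{|S|}$. Since $\chi_E\chi_S=\chi_{E\setminus S}$, the matrix $A:=[\chi_E(f_1-f_0)]$ satisfies

$$\operatorname{rank}A\le\sum_{|S|>D}k^{|E|-|S|}\le\theta^{-D}\sum_{S\subseteq E}\theta^{|S|}k^{|E|-|S|}=\theta^{-D}(k+\theta)^{|E|}.$$

By the hypothesis on $M$, the entrywise product $A\circ M$ equals $[\chi_Ef_1]$.

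Let $\Pi$ be the $|E|$-fold Kronecker power of $I-J/k$. Then $\Pi[\chi_S]=0$ for $S\ne E$, and $\Pi[\chi_E]=2^{|E|}\Pi$. As $\hat f_1(\emptyset)=1$, it follows that $\Pi(A\circ M)=2^{|E|}\Pi$. Therefore

$$(k-1)^{|E|}\le\operatorname{rank}(A\circ M)\le\operatorname{rank}A\cdot\operatorname{rank}M.\qquad\square$$

To obtain a design of linear degree we use an expander. Marcus, Spielman and Srivastava [15] proved that for every $\Delta\ge3$ and every $\ell$ there is a $\Delta$-regular bipartite multigraph, with $\ell$ vertices on each side, whose nontrivial eigenvalues have absolute value at most $2\sqrt{\Delta-1}$. Fix such a graph with $\Delta=65$. Let $L$ and $R$ be its sides, $E$ its edge set, and $E(v)$ the set of edges at a vertex $v$. Its biadjacency matrix is within $16$ of $(65/\ell)J$ in spectral norm. Hence the number $e(W)$ of edges inside a vertex set $W$ satisfies

$$e(W)\le\frac{65}{\ell}|W\cap L|\,|W\cap R|+16\sqrt{|W\cap L|\,|W\cap R|}.\tag{4.1}$$

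Let $\mathcal T_0$ consist of the sign vectors in which every $v\in L$ has at least $33$ positive edges. Let $\mathcal T_1$ consist of those in which every $v\in R$ has at most $32$ positive edges. Counting positive edges shows that the two sets are disjoint. The next lemma combines local independence with expansion, an idea familiar from [1, 3].

LEMMA 4.2. *These sets $\mathcal T_0,\mathcal T_1$ have a design of degree $\ell/2$.*

*Proof.* The sign patterns permitted at a vertex $v$ form a Hamming ball of radius $32$ in $\{\pm1\}^{E(v)}$. No nonzero multilinear polynomial of degree at most $32$ vanishes on this ball. To see this, use $0$-$1$ coordinates that vanish at the center, and evaluate the polynomial at the indicator vector of one of its minimal monomials. Thus the functions $\chi_S$ with $S\subseteq E(v)$ and $|S|\le32$ are linearly independent on the ball, and we may prescribe their inner products with a function supported there. In particular, there is a function $1+h_v$, supported on the ball, such that $h_v$ involves only characters $\chi_S$ with $S\subseteq E(v)$ and $|S|\ge33$.

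Put $h_W:=\prod_{v\in W}h_v$ for $W\subseteq L\cup R$, and define

$$f_0:=\sum_{W:\ |W\cap R|\le\ell/16}h_W,\qquad f_1:=\sum_{W:\ |W\cap L|\le\ell/16}h_W.$$

The function $f_0$ has the factor $\prod_{v\in L}(1+h_v)$, so it vanishes outside $\mathcal T_0$. Likewise, $f_1$ vanishes outside $\mathcal T_1$.

For a set $W$ occurring in either sum, (4.1) gives $e(W)\le(65/16+8)|W|$. If $\chi_S$ occurs in $h_W$, then $S$ is the symmetric difference of sets $S_v\subseteq E(v)$, $v\in W$, each of size at least $33$. Only edges inside $W$ can cancel, so

$$|S|\ge33|W|-2e(W)\ge8|W|.$$

Thus only $W=\emptyset$ contributes a constant term, and $\hat f_1(\emptyset)=1$. A set $W$ that occurs in just one of the two sums has $|W|>\ell/16$. Hence every character in $f_1-f_0$ has $|S|>\ell/2$. □

Let $k=1200$, and let $Q_\ell$ be the local marginal polytope for labelings of the edges by $[k]$. It has a coordinate $z_{v,\alpha}\ge0$ for each vertex $v$ and each $\alpha\in[k]^{E(v)}$, subject to

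$$\sum_\alpha z_{v,\alpha}=\frac1{2\ell}\quad(v\in L\cup R),\qquad\sum_{\alpha:\,\alpha_e=i}z_{v,\alpha}=\sum_{\beta:\,\beta_e=i}z_{w,\beta}\quad(e=vw\in E,\ i\in[k]).\tag{4.2}$$

This polytope has the form (2.1) with $\nu=2k^{65}\ell$, and it contains the positive vector $\mathbf 1/\nu$.

LEMMA 4.3. *We have $\operatorname{sep}(Q_\ell)\ge2^{\ell/4}$.*

*Proof.* Each labeling $y\in[k]^E$ gives a vertex $z^y$ of $Q_\ell$, which places all the mass at $v$ on the restriction of $y$ to $E(v)$. For $\xi\in[k]^E$, let $n_\xi(v,\alpha)$ be the number of edges $e\in E(v)$ with $\alpha_e=\xi_e$. Define the faces

$$\begin{aligned}F_\xi&:=\{z\in Q_\ell:\ z_{v,\alpha}=0\text{ whenever }v\in L,\ n_\xi(v,\alpha)\le32\},\\G_\xi&:=\{z\in Q_\ell:\ z_{v,\alpha}=0\text{ whenever }v\in R,\ n_\xi(v,\alpha)\ge33\}.\end{aligned}$$

Then $z^y\in F_\xi$ exactly when $t(\xi,y)\in\mathcal T_0$, and $z^y\in G_\xi$ exactly when $t(\xi,y)\in\mathcal T_1$. In particular, both faces are nonempty. Summing the edge equations of (4.2) with $i=\xi_e$ gives

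$$\sum_{v\in L}\sum_\alpha n_\xi(v,\alpha)z_{v,\alpha}=\sum_{v\in R}\sum_\alpha n_\xi(v,\alpha)z_{v,\alpha}.$$

The left side is at least $33/2$ on $F_\xi$, and the right side is at most $32/2$ on $G_\xi$. So the faces are disjoint.

Let $\Phi$ attain $\operatorname{sep}(Q_\ell)$, and let $\phi_\xi$ be the functional belonging to $F_\xi,G_\xi$. The matrix $M_{\xi y}=\phi_\xi(\Phi(z^y))$ has rank at most $\operatorname{sep}(Q_\ell)$. Lemmas 4.1 and 4.2, with $\theta=2$ and $|E|=65\ell$, give

$$\operatorname{sep}(Q_\ell)\ge2^{\ell/2}\Big(1+\frac3{1199}\Big)^{-65\ell}\ge2^{\ell/4},$$

since $195/1199<(\ln2)/4$. □

We can now state the main result.

THEOREM 4.4. *Let $\ell,m\ge1$.*

(a) *The problem $(\mathcal C_m(Q_\ell),c)$ has a regular lift of order $O(m\ell)$ and a regular, strictly complementary lift of order $m2^{O(\ell)}$. Both have blocks of order at most two.*

(b) *Every lift of this problem, or of any approximation of it in the sense of Section 2, has order at least $2^{\ell/8}$ or defect at least $m$.*

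*In particular, the smallest strictly complementary lift of $(\mathcal C_1(Q_\ell),c)$ has order $2^{\Theta(\ell)}$.*

*Proof.* Part (a) is Lemma 2.2 with $\nu=O(\ell)$. If a lift of order $n$ has defect less than $m$, then Theorem 3.5 and Lemma 4.3 give $n+1\ge2\cdot2^{\ell/8}$. Hence $n\ge2^{\ell/8}$. □

For instance, take $\ell=\lceil\log^2m\rceil$ and let $m\to\infty$. The lift (2.3) has order $n=\Theta(m\log^2m)$, while $2^{\ell/8}$ grows faster than any power of $n$. Hence any family of lifts of order polynomial in $n$ eventually has defect at least $m=\Omega(n/\log^2n)$.

A superpolynomial bound holds for a much more familiar polytope. Consider the directed network with a source, $\ell\ge2$ layers of $k=\ell^2+2$ nodes each, and a sink, with all arcs from each level to the next. It has $\nu=\Theta(\ell^5)$ arcs. Let $Q^{\rm flow}_\ell$ be the polytope of nonnegative source-sink flows of value $1/(\ell+1)$, which has the form (2.1). For $p,q\ge0$, the condition $(p,q,x)\in K(Q_\ell^{\rm flow})$ says that the capacities $\sqrt{p_iq_i}$ admit a flow of value $|x|/(\ell+1)$.

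We use a theorem of Buss and Pitassi [5]. Let

$$g_0=1-u_1,\qquad g_i=u_i(1-u_{i+1})\quad(0<i<\ell),\qquad g_\ell=u_\ell.$$

If real polynomials $r_i$ satisfy $\sum_ir_ig_i=1$, then $\max_i\deg(r_ig_i)=\Omega(\log\ell)$. The next proof follows the approach to directed connectivity in [22, 20].

THEOREM 4.5. *The problem $(\mathcal C_1(Q^{\rm flow}_\ell),c)$ has a regular lift of order $3\nu+2$. It has strictly complementary lifts, and all of them have order $\nu^{\Omega(\log\nu)}$.*

*Proof.* By Lemma 2.2 and Theorem 3.5, it suffices to bound the separation dimension. Put $E=[\ell]$ and $u_i=(1+t_i)/2$. Let $\mathcal T_0$ be the set of sign vectors at which all $g_i$ with even $i$ vanish, and define $\mathcal T_1$ in the same way with odd $i$. These sets are nonempty and disjoint.

Suppose that a multilinear polynomial $f$ of degree $D$ is $0$ on $\mathcal T_0$ and $1$ on $\mathcal T_1$. The $g_i$ with even $i$ involve disjoint variables, so they become monomials after some variables $u_i$ are replaced by $1-u_i$. In these coordinates, every monomial of $f$ is divisible by one of them. Otherwise, the indicator vector of a minimal exception would be a point of $\mathcal T_0$ where $f\neq0$. The same reasoning applies to $1-f$ and odd $i$. Adding the two representations gives $\sum_ir_ig_i=1$ with all terms of degree at most $D$, so $D=\Omega(\log\ell)$. Consequently $\mathcal T_0,\mathcal T_1$ have a design of degree $\Omega(\log\ell)$.

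The vertices of $Q^{\rm flow}_\ell$ correspond to the paths $y\in[k]^\ell$. For $\xi\in[k]^\ell$, consider the set consisting of the source and of node $\xi_i$ in layer $i$ for each $i$. The arcs leaving this set form a cut. Number the source as level $0$. A path $y$ uses a cut arc out of level $i$ exactly when $g_i\neq0$ at $t(\xi,y)$. Let $F_\xi$ be the face of flows avoiding the cut arcs out of even levels, and let $G_\xi$ be the corresponding face for odd levels. They are disjoint because every flow crosses the cut. The path $y$ lies in $F_\xi$ when $t(\xi,y)\in\mathcal T_0$, and in $G_\xi$ when $t(\xi,y)\in\mathcal T_1$. As in the proof of Lemma 4.3, we apply Lemma 4.1, now with $\theta=\ell$, to obtain

$$\operatorname{sep}(Q^{\rm flow}_\ell)\ge\ell^{\Omega(\log\ell)}(1+2/\ell)^{-\ell}=\nu^{\Omega(\log\nu)}.\qquad\square$$

The directions of the arcs are essential. In an undirected network the flow variables have no sign constraints. The $\nu$ blocks of order two in (2.3), together with the equations for a flow of value $x$, then give a strictly complementary lift of order $2\nu$, exactly as in the second part of Lemma 2.2.

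**5. Convergence analysis.** It remains to check that a small lift cannot satisfy the conclusions of [14] while violating the hypothesis. The lemma below is of a familiar kind, compare Goldfarb and Scheinberg [8] for the central path and Monteiro and Wright [17] for linear complementarity problems. We include a proof for completeness.

Consider a regular SDP of order $n$. Its central path $(X(\mu),Z(\mu))$ consists of the feasible pairs with $XZ=\mu I$. For any feasible pair we call $\mu=X\bullet Z/n$ its *gap*. The gap is an affine function on $\mathcal F_P\times\mathcal F_D$. For $0<\gamma\le1$, let $\mathcal N(\gamma)$ be the set of positive definite feasible pairs with $\lambda_{\min}(XZ)\ge\gamma\mu$.

LEMMA 5.1. *Suppose that a regular SDP has positive defect, and fix $\gamma\in(0,1]$.*

(a) *If $(X,Z)\in\mathcal N(\gamma)$ has gap $\mu$ and $(X^*,Z^*)$ is any optimal pair, then*

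$$\|X-X^*\|+\|Z-Z^*\|\ge2\sqrt{\gamma\mu}.$$

(b) *There are $\bar\theta,\bar\mu>0$ such that, whenever a line segment in $\mathcal N(\gamma)$ joins pairs with gaps $\mu$ and $\mu'$, we have $\mu'\ge\bar\theta\min(\mu,\bar\mu)$.*

*Proof.* By regularity, optimal pairs exist and all of them are complementary. Choose a pair in the relative interior of the optimal set. Since the defect is positive, its two matrices annihilate a common unit vector $v$. This vector is then annihilated by all primal and dual optimal matrices. On $\mathcal N(\gamma)$ we have $Z\succeq\gamma\mu X^{-1}$, and therefore

$$(v^TXv)(v^TZv)\ge\gamma\mu.\tag{5.1}$$

The left side in (a) is at least $v^TXv+v^TZv$, so (a) follows.

The central path is bounded as $\mu\to0$ by [14, Lemma 3.1], whose proof uses only regularity, and its limit points are optimal. Thus $v^TX(\mu)v$ and $v^TZ(\mu)v$ tend to zero. They are positive semialgebraic functions of $\mu$, so each is asymptotic to a constant multiple of a power of $\mu$ [4]. By (5.1), one of the two exponents, say $\alpha$, lies in $(0,1/2]$. The argument is symmetric in $X$ and $Z$, so we may suppose that $v^TX(\mu)v=\Theta(\mu^\alpha)$.

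Let $(X,Z)\in\mathcal N(\gamma)$ have gap $\mu$. From $(X-X(\mu))\bullet(Z-Z(\mu))=0$ we get

$$X\bullet X(\mu)^{-1}+Z\bullet Z(\mu)^{-1}=2n.$$

Hence $X\preceq2nX(\mu)$ and $Z\preceq2nZ(\mu)$. The latter gives $X\succeq\gamma\mu Z^{-1}\succeq\frac{\gamma}{2n}X(\mu)$. So there are constants $0<c_1\le c_2$ and $\bar\mu>0$ with

$$c_1\mu^\alpha\le v^TXv\le c_2\mu^\alpha\qquad\text{on }\mathcal N(\gamma),\text{ for }\mu\le\bar\mu.\tag{5.2}$$

Fix $\rho\in(0,1)$ with $c_2\rho\le c_1\rho^\alpha/2$, and set $\bar\theta:=\rho\,(c_1/2c_2)^{1/\alpha}<\rho$.

To prove (b), we may shorten the segment so that $\mu\le\bar\mu$, and we may assume that $\mu'=\theta\mu$ with $\theta<\rho$. The point of the segment with gap $\rho\mu$ is a convex combination of the endpoints, in which the first has weight $(\rho-\theta)/(1-\theta)\le\rho$. Applying (5.2) at these three points gives

$$c_1\rho^\alpha\le c_2\rho+c_2\theta^\alpha.$$

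This implies $\theta\ge\bar\theta$. □

THEOREM 5.2. *The problem $(\mathcal C_1(Q_\ell),c)$, which has a regular lift of order $O(\ell)$, has the following properties.*

(a) *In every regular lift of order less than $2^{\ell/8}$, the $\mu$-center is at distance at least $2\sqrt\mu$ from every optimal pair, in the sense of Lemma 5.1(a). Moreover, the gaps generated by Algorithm SDP($\epsilon$) of* [14] *satisfy $\inf_k\mu_{k+1}/\mu_k>0$, for every admissible starting point and choice of parameters.*

(b) *In some regular lift of order $2^{O(\ell)}$, the $\mu$-center is within $O(\mu)$ of its limit, and Algorithm SDP($\epsilon$) with $r$ correctors converges with order at least $2/(1+2^{-r})$.*

*Proof.* By Theorem 4.4, a lift as in (a) has positive defect. The first claim is Lemma 5.1(a) with $\gamma=1$. Along each predictor step, Algorithm SDP($\epsilon$) maintains $\|I-X^{1/2}ZX^{1/2}/\mu\|_F\le1/2$, so the step lies in $\mathcal N(1/2)$. Its corrector steps leave the gap unchanged. Lemma 5.1(b), applied to the initial portions of the predictor step, gives $\mu_{k+1}\ge\bar\theta\min(\mu_k,\bar\mu)$. Since $\mu_k\le\mu_0$, this proves (a).

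For (b), apply Theorems 3.5 and 5.8 of [14], which assert these two conclusions for every regular, strictly complementary SDP, to the second lift of Lemma 2.2. □

The proof of (a) does not depend on the search direction. It applies to any feasible method that reduces the gap along a bounded number of line segments per iteration, all contained in a fixed neighborhood $\mathcal N(\gamma)$.

**6. Conclusions.** A problem can have a small lift and a strictly complementary lift without having one that is both. The error bound and the superlinear convergence theorem of [14] can then be recovered by a regular lift, but only at exponential cost. Up to the constant in the exponent, our bound is exact for the problems constructed here.

Two questions remain open. First, our optimal sets have high dimension, and the proof uses points on their relative boundary. We do not know whether an exponential separation is possible when the optimal solution is unique. Second, for $m=1$ Theorem 4.4 shows only that small lifts have positive defect. It would be interesting to know whether their defect must grow linearly in $\ell$.
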